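# The Bandwidth Limit of Adaptive Predictive Control for a Class of Discrete-Time Nonlinear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how fast the unknown coefficients of a single-input single-output model may vary if adaptive control is to track exactly. The plant is either polynomial in past inputs and outputs on a bounded operating range, or linear and possibly unstable. It satisfies a uniform reachability condition, and its coefficients are bounded and exogenous. Let σ be the sum of their two-sided bandwidths, as a fraction of the sampling frequency. If σ < 1 and there is no disturbance, a vanishing random dither allows the coefficients to be forecast in closed loop with exponentially small error. This gives almost sure exponential tracking of one-step reachable references in the nonlinear case. In the linear case it gives global stabilization. If the input operator is invertible and the reference is previewed, it also gives exponential tracking, even for non-minimum phase plants. Conversely, suppose that the interiors of the bands have total measure above one and that the input gain stays away from zero. Then every controller with finite preview makes persistent errors on some plant and some reachable reference.**

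## I. INTRODUCTION

Adaptive control is meant for plants that change, but most of its theory concerns plants that change slowly. Stability is known for sufficiently small drift [1], and the error bounds of the usual estimators grow with the drift [2]. Fast variations have been treated when their form is known [3], and in continuous time by dominating them [4] or by periodically estimating a single uncertain parameter [5].

Model-free adaptive control (MFAC) describes a plant by a regression with time-varying coefficients [6]. In model-free adaptive predictive control (MFAPC), Zhang [7] forecasts these coefficients from their past estimates and optimizes the input over a horizon. The analysis in [7] concerns a constant set point and does not use the accuracy of the forecasts. This leaves a basic question open. When can the future of a changing plant be learned from closed-loop data, and so be used to track exactly?

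Channel measurement suggests an answer. Kailath and Bello argued that a linear time-varying channel is identifiable when its delay–Doppler support has area below one. Kozek, Pfander and Walnut proved this; see [8], and [9] for unknown supports. Those results use a designed probing signal and the whole response to it. A controller must work causally and use its input for tracking. Its regressors also overlap in time and are generated by the unknown dynamics. We show that the threshold is nevertheless one.

The contributions are the following.

1) For any regression with a conditional small-ball property of finite lag, total bandwidth below one implies exponentially accurate forecasts (Theorem 1). The regressors may be produced by nonlinear dynamics and feedback.

2) Under uniform reachability, the forecasts yield predictive controllers for bounded polynomial plants and for unstable, non-minimum phase linear plants (Theorems 2 and 3). All input and output coefficients may be unknown, and their variations need not be small or slow.

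3) For plants with nonvanishing input gain, the threshold cannot be raised by any controller with finite preview, deterministic or randomized (Theorem 4).

Section II presents the model and the forecasting theorem. Section III gives the controllers and their analysis. Section IV contains two examples, and Section V concludes. The longer proofs are in the Appendix.

## II. PREDICTIVE MODELS FOR DISCRETE-TIME NONLINEAR TIME-VARYING SYSTEMS

### A. System Model

Consider, for $k\ge0$,

$$y(k+1)=\theta(k)^Tg(H(k))+w(k),\tag{1}$$

$$H(k)=[y(k),\dots,y(k-L_y+1),u(k),\dots,u(k-L_u+1)]^T .$$

Here $g=[g_1,\dots,g_d]^T$ is a vector of polynomials and $\theta(k)\in\mathbb R^d$ is unknown. The state $x(k)$ consists of the entries of $H(k)$ other than $u(k)$. The choice $L_y=0$ gives an input window, as in the partial form of [7]. The tracking error is $e=y^*-y$. A controller has *preview* $N$ if it knows $y^*$ up to time $k+N$ when it chooses $u(k)$.

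Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with Lebesgue measure normalized by $|\mathbb T|=1$. A bounded sequence on $\mathbb Z$ has *spectrum in* a closed set if it is annihilated by every filter whose frequency response is smooth and vanishes near that set.

Fix closed symmetric sets $S_1,\dots,S_d\subset\mathbb T$. Let $B(S)$ be the space of bounded real vector sequences whose $j$th component has spectrum in $S_j$. Put

$$\|\theta\|=\sup_k|\theta(k)|,\qquad \sigma=\sum_j|S_j|,\qquad \sigma^\circ=\sum_j|\operatorname{int}S_j| ,$$

where vector norms are Euclidean. For finite unions of arcs, $\sigma=\sigma^\circ$. For a common band $[-\Omega,\Omega]$, both equal $d\Omega/\pi$.

*Assumption 1:* The sequences $\theta,w,y^*$ are fixed in advance, with $\theta\in B(S)$, $\|\theta\|\le M$, $|w(k)|\le\bar w\le1$ and $|y^*(k)|\le1$. One of the following cases holds.

- **(N)** Admissible inputs lie in $[-1,1]$ and admissible outputs in a bounded interval. The initial state is admissible, and (1) gives an admissible output whenever $H(k)$ is admissible.
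- **(L)** $g(H)=H$, $\bar w=0$, and all real inputs and outputs are admissible.

*Assumption 2:* There are $D\ge1$ and $c_0>0$ such that, for every $k$, every admissible state at time $k-D+1$ and every unit vector $v$,

$$\max_{u(k-D+1),\dots,u(k)\in[-1,1]}|v^Tg(H(k))|\ge c_0 ,\tag{2}$$

where $H(k)$ is generated by (1).

The next assumption is used only where stated.

*Assumption 3:* For every $k$ and every admissible state, the map $u(k)\mapsto\theta(k)^Tg(H(k))$ on the admissible inputs has derivative at least $c_0$ in modulus. Its range contains a fixed interval $[-r,r]$, $0<r\le1$.

*Remark 1:* Assumption 2 concerns the plant and not the closed-loop signals. In case (L) it is uniform reachability of $x$, which for constant coefficients is the usual coprimeness condition. In case (N) with linearly independent $g_j$, it is automatic if $L_y=0$. It is also automatic if $L_u=1$, $w=0$ and Assumption 3 holds. In both situations $H(k)$ can be placed anywhere in a fixed cube.

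Below, $C$ and $c$ denote positive constants that do not depend on time or on $\bar w$.

### B. Predictive System Model

*Theorem 1:* Let $\sigma<1$, $D\ge1$ and $\alpha>0$. There are $a,b,\eta>0$ and $p_0$, depending only on $S,D,\alpha$, with the following property.

Let $W=\{s+1,\dots,s+p\}$ with $p\ge p_0$. Let the vectors $\varphi(k)\in\mathbb R^d$ be adapted to a filtration $(\mathcal F_k)$, with $|\varphi(k)|\le1$. Suppose that for each $k\in W$ and each $\mathcal F_{k-D}$-measurable unit vector $v$,

$$\mathbb E\big[\,|v^T\varphi(k)|^{-\alpha}\mid\mathcal F_{k-D}\big]\le e^{ap}.\tag{3}$$

Then, with probability at least $1-e^{-p}$, all $\theta\in B(S)$ and all $t$ with $|t-s-p|\le bp$ satisfy

$$|\theta(t)|\le e^{-bp}\Big(\|\theta\|+e^{\eta p}\max_{k\in W}|\theta(k)^T\varphi(k)|\Big).\tag{4}$$

*Proof:* See Appendix B.

*Remark 2:* Condition (3) is related to conditional excitation [2] and to the martingale small-ball condition [10]. It allows the excitation to be exponentially weak. Deterministic persistent excitation cannot replace it. For $0<\omega<\pi$, the regressor $[\cos\omega k,\sin\omega k]^T$ is persistently exciting, but it annihilates $[-\sin\omega k,\cos\omega k]^T$, which has $\sigma=0$.

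We apply Theorem 1 with $\alpha=1/(2q)$, where $q\ge1$ bounds the degree of the polynomial in (2) as a function of the inputs. Set

$$p(k)=\min\{\lfloor k/2\rfloor,\lfloor\eta^{-1}\log(1/\bar w)\rfloor\},\qquad\varepsilon_k=e^{-ap(k)/(2D)} ,$$

with $p(k)=\lfloor k/2\rfloor$ if $\bar w=0$. Let $m(k)=1$ in case (N) and $m(k)=1+\max_{0\le i\le k}|x(i)|$ in case (L). The forecast made at time $k$ is a measurably chosen solution of the convex problem

$$\hat\theta_k\in\arg\min_{\vartheta\in B(S),\ \|\vartheta\|\le M}\ \max_{k-p(k)\le i<k}\frac{|y(i+1)-\vartheta(i)^Tg(H(i))|}{m(i)} .\tag{5}$$

A solution exists because the feasible set is compact under pointwise convergence. The predictive model is (1) with $\hat\theta_k$ in place of $\theta$ and with $w=0$.

## III. ADAPTIVE PREDICTIVE CONTROL DESIGN AND STABILITY ANALYSIS

### A. Design of the Controllers

Both designs add a diminishing dither, an idea from stochastic adaptive control [11]. Let $\xi(k)$ be independent and uniform on $[-1,1]$.

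*Case (N).* Fix a finite $N\ge1$ and $\lambda\ge0$, and take the index used in [7],

$$J_k=\sum_{i=1}^N\big(y^*(k+i)-y(k+i)\big)^2+\lambda\sum_{i=0}^{N-1}\Delta u(k+i)^2 .\tag{6}$$

Let $\bar u(k),\dots,\bar u(k+N-1)\in[-1,1]$ minimize (6) for the predictive model, and apply

$$u(k)=(1-\varepsilon_k)\bar u(k)+\varepsilon_k\xi(k).\tag{7}$$

To measure the loss, evaluate (6) from the current state with the true future coefficients and $w=0$. Let $\mathcal R(k)$ be its value at $(u(k),\bar u(k+1),\dots,\bar u(k+N-1))$ minus its minimum.

*Case (L).* Write (1) as $\mathcal Ay=\mathcal Bu$, where $\mathcal A$ and $\mathcal B$ are the banded operators formed from the output and input terms. Extend $y^*$ by zero to negative times. Suppose $\mathcal B$ is invertible on $\ell^2(\mathbb Z)$; for constant coefficients this excludes only zeros on the unit circle. The ideal input is

$$u^\circ=\mathcal B^{-1}\mathcal Ay^*=\tau\sum_{l\ge0}(I-\tau\mathcal B^T\mathcal B)^l\mathcal B^T\mathcal Ay^*,\qquad\tau=(L_uM)^{-2}.\tag{8}$$

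Let $H^\circ$ and $x^\circ$ be formed from $y^*$ and $u^\circ$.

At each time $k$ divisible by $D$, compute estimates $\hat H^\circ(i)$ for $k\le i<k+D$. Use the first $\lfloor c_1k\rfloor$ terms of (8), with $\hat\theta_k$ in place of $\theta$ and with zero in place of reference values beyond the preview. These estimates contain a state $\hat x^\circ(k)$ and a vector $\hat U^\circ$ of $D$ inputs.

Write the predictive model as $x(k+D)=\hat\Phi x(k)+\hat\Gamma U$. With $^+$ denoting the pseudo-inverse, plan

$$[\bar u(k),\dots,\bar u(k+D-1)]^T=\hat U^\circ-\hat\Gamma^+\hat\Phi\,\big(x(k)-\hat x^\circ(k)\big).$$

For $k\le i<k+D$, apply

$$u(i)=\operatorname{sat}_{Rm(i)}\bar u(i)+\varepsilon_i\,m(i)\,\xi(i).\tag{9}$$

Here $\operatorname{sat}_t$ clips to $[-t,t]$, and $c_1,R>0$ are design constants.

### B. Stability Analysis

*Lemma 1* [12]*:* If $P\ne0$ is a real polynomial of degree at most $q$ on a cube $Q\subset\mathbb R^D$, then for $t>0$

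$$\operatorname{vol}\{z\in Q:|P(z)|\le t\max_Q|P|\}\le C(q,D)\,t^{1/q}\operatorname{vol}Q .$$

*Lemma 2:* Let $S_0\ne\mathbb T$ be closed. There is $K$ with the following property. For every integer $n\ge1$, every set $Z$ of at most $n$ positive integers, every bounded scalar sequence $f$ with spectrum in $S_0$, and every $t$,

$$|f(t)|\le e^{-n}\|f\|+e^{Kn}\max_{1\le l\le Kn,\ l\notin Z}|f(t-l)| .$$

This is a version, with missing samples, of the classical predictability of band-limited sequences. It is proved in Appendix A.

*Lemma 3:* Let Assumptions 1 and 2 hold with $\sigma<1$, and use (7) or (9). If $p(k)$ exceeds a constant, then with probability at least $1-e^{-p(k)}$,

$$|\hat\theta_k(i)-\theta(i)|\le2(M+1)e^{-bp(k)}\quad\text{whenever }|i-k+1|\le bp(k).\tag{10}$$

*Proof:* Let $\mathcal F_i$ be generated by $\xi(0),\dots,\xi(i)$. Put $\varphi(i)=g(H(i))/(C_1m(i))$, with $C_1\ge1$ chosen so that $|\varphi(i)|\le1$. In case (L) this is possible because of the clipping, which also gives $m(i+1)\le Cm(i)$.

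Condition on $\mathcal F_{i-D}$ and put $m_0=m(i-D+1)$. The scaled inputs $u(i-D+1)/m_0,\dots,u(i)/m_0$ lie in a fixed cube containing $[-1,1]^D$. Each has density at most $1/\varepsilon_i$ given the past. Their joint density is therefore at most $\varepsilon_i^{-D}$, however the feedback reacts to the dither.

The function $v^Tg(H(i))/m_0$ is a polynomial of degree at most $q$ in these scaled inputs. Its maximum modulus on the cube is at least $c_0$ by (2). In case (L), apply (2) with zero state to its linear part. Lemma 1 now bounds the conditional moment in (3) by $C\varepsilon_i^{-D}$. For $i$ in the window of (5), this is at most $e^{ap(k)}$ once $p(k)$ is large.

Apply Theorem 1 to $\hat\theta_k-\theta$. Its norm is at most $2M$. Its measurements are at most $2\bar w$, because $\theta$ is feasible in (5). Finally, $e^{\eta p(k)}\bar w\le1$. ∎

*Theorem 2:* In case (N), let Assumptions 1 and 2 hold with $\sigma<1$. Then the controller (5)–(7) guarantees:

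1) $\mathbb E\,\mathcal R(k)\le C(e^{-ck}+\bar w^{\,c})$;

2) if Assumption 3 holds, $|y^*|\le r$, $N=1$ and $\lambda=0$, then $\mathbb E\,e(k)^2\le C(e^{-ck}+\bar w^{\,c})$. If also $\bar w=0$, then $e(k)\to0$ exponentially almost surely.

*Proof:* The index (6) is a polynomial in bounded arguments, so it is uniformly Lipschitz in the inputs and the coefficients. On the event (10), the true and predicted indices differ uniformly by at most $Ce^{-bp(k)}$. Hence $\mathcal R(k)\le C(e^{-bp(k)}+\varepsilon_k)$ there, while $\mathcal R(k)\le C$ always. This proves 1).

In 2) the minimum of the true index is zero, so $e(k+1)^2\le2\mathcal R(k)+2\bar w^2$. The last claim follows from the Borel–Cantelli lemma. ∎

The prior information can be removed by switching, in the manner of [13].

*Corollary 1:* A single randomized controller achieves almost sure exponential tracking for all plants of case (N) with monomial $g_j$, $w=0$, $\sigma<1$ and Assumptions 1–3, and all references with $|y^*|\le r$. It is not given the orders, the monomials, the spectra or any of the constants.

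*Proof:* Enlarge each $S_j$ to a finite union of arcs with endpoints in $2\pi\mathbb Q$, keeping $\sigma<1$, and round $M$ up to an integer. Countably many controllers from Theorem 2 then suffice. List the pairs (controller, positive integer $n$) so that each pair occurs infinitely often.

A pair started at time $s$ treats $s$ as time zero. It is replaced by the next pair at the first $k>s$ with $|e(k)|>ne^{-(k-s)/n}$. By Theorem 2 and Markov's inequality, a correct controller with large $n$ is never replaced with conditional probability at least $1/2$. So the switching stops almost surely, and the last test bounds the error. ∎

*Theorem 3:* In case (L), let Assumptions 1 and 2 hold with $\sigma<1$. Let $\mathcal B$ be invertible on $\ell^2(\mathbb Z)$, with a known bound on its inverse. Use (5) and (9) with preview $N$, with $c_1$ small and $R$ large. Then, from every initial state, $u$ and $y$ are almost surely bounded and

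$$|e(k)|\le\Xi\,e^{-ck}+Ce^{-cN},\tag{11}$$

where $\Xi$ is an almost surely finite random variable and $C,c$ do not depend on $N$.

The last term is absent if $N=\infty$. It is also absent if $N\ge D$ and the plant is minimum phase, meaning that $\mathcal B^{-1}$ is causal. If $y^*\equiv0$, no hypothesis on $\mathcal B$ is needed: with $\hat H^\circ=0$, almost surely $H(k)\to0$ exponentially.

*Proof:* See Appendix C.

### C. The Limit of Adaptation

*Theorem 4:* Let $\sigma^\circ>1$, $w=0$ and $\theta^\circ\in B(S)$. Suppose that all $\theta\in B(S)$ with $\|\theta-\theta^\circ\|\le\mu_0$ satisfy Assumptions 1–3 with common constants. For each finite $N$ there is $c>0$ with the following property.

For every $0<\mu\le\mu_0$ and every controller with preview $N$, possibly randomized, there are a reference with $|y^*|\le r$ and a $\theta\in B(S)$ with $\|\theta-\theta^\circ\|\le\mu$ such that

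$$\mathbb E\ \limsup_{T\to\infty}\frac1T\,\#\{1\le k\le T:|e(k)|\ge c\mu\}\ \ge\ c .$$

*Proof:* See Appendix D.

*Remark 3:* By Assumption 3, a controller that knows $\theta(k)$ tracks these references with zero error. The failure is therefore caused only by lack of information. Theorem 4 shows that the threshold is sharp in Theorem 2, part 2), and in the minimum phase part of Theorem 3.

## IV. EXAMPLES

In both examples $w=0$ and the three coefficients have spectrum in $[-\Omega,\Omega]$, so $\sigma=3\Omega/\pi$.

*Example 1:* Let

$$y(k+1)=\theta_1(k)u(k)+\theta_2(k)y(k)^2+\theta_3(k)y(k)u(k),$$

with $\theta_1\in[0.5,0.7]$, $|\theta_2|,|\theta_3|\le0.1$ and $|u|,|y|\le1$. The input gain is at least $0.4$, and Assumptions 1–3 hold with $r=0.3$. For $\Omega<\pi/3$, every reference in $[-0.3,0.3]$ is tracked exponentially. The coefficients may then sweep their whole ranges with any period longer than six samples. For $\Omega>\pi/3$, no controller with finite preview tracks all such references for all such plants.

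*Example 2:* Let

$$y(k+1)=\theta_1(k)y(k)+\theta_2(k)u(k)+\theta_3(k)u(k-1),$$

with $\theta_1\in[2,3]$, $\theta_2\in[-1,1]$ and $\theta_3\in[4,5]$. This plant is unstable and non-minimum phase, and its leading gain may change sign. Assumption 2 holds because $\theta_1(k)\theta_2(k-1)+\theta_3(k)\ge1$. The operator $\mathcal B$ is invertible because $\theta_3$ dominates $\theta_2$. For $\Omega<\pi/3$, Theorem 3 gives bounded signals and, with full preview, exponential tracking of every reference with $|y^*|\le1$.

## V. CONCLUSION

For the plants considered, total bandwidth one separates exponentially exact adaptive tracking from persistent error. The feedback loop and the need to follow a reference do not lower the threshold known from open-loop channel measurement.

The range $\sigma^\circ\le1\le\sigma$ is not decided here, and Theorem 4 does not cover unlimited preview. Robustness to disturbances is proved only in case (N). The exponents are not optimized, and no claim is made about the numerical cost of (5).

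## APPENDIX: PROOFS

### A. Proof of Lemma 2

By Runge's theorem, $1/z$ is a uniform limit of polynomials on $\{e^{-\mathrm i\omega}:\omega\in S_0\}$. Hence some $F(\omega)=1+\sum_{l=1}^{\nu}F_le^{-\mathrm il\omega}$ satisfies $|F|\le1/4$ on $S_0$. Fix an integer $Q$ such that $|F|\le1/2$ at all complex points within $3/Q$ of $S_0$.

Let $E(l)=\prod_{z\in Z}(1-l/z)=\sum_jE_jl^j$. For integers $l\ge0$,

$$\sum_j|E_j|l^j=\prod_{z\in Z}(1+l/z)\le\binom{l+n}{n}\le2^{l+n}.\tag{12}$$

For an integer $A$ to be chosen, put

$$G=E(\mathrm i\,d/d\omega)F^{An}=\sum_lG_le^{-\mathrm il\omega}.$$

Then $G_0=1$, and $G_l=0$ if $l\in Z$ or $l>A\nu n$. By (12), $\sum|G_l|\le e^{Kn}$ for some $K\ge A\nu$ that does not depend on $n$ or $Z$.

For $j\le n$, Cauchy's estimate bounds the $j$th derivative of $F^{An}$ by $(Qn)^j2^{-An}$ within $2/Q$ of $S_0$. By (12), $|G|\le2^{(Q+1-A)n}$ there. Therefore $|G'|\le Q\,2^{(Q+1-A)n}$ within $1/Q$ of $S_0$.

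Multiply $G$ by a fixed smooth cutoff that equals one near $S_0$ and is supported within $1/Q$ of it. This does not change the action of the filter on $f$. The $\ell^1$ norm of the new coefficients is bounded by a constant times the $C^1$ norm of the product. Thus

$$\Big|\sum_lG_lf(t-l)\Big|\le C\,2^{(Q+1-A)n}\|f\|\le e^{-n}\|f\|$$

for a large fixed $A$. Solving for $f(t)$ proves the lemma. ∎

### B. Proof of Theorem 1

The proof compares two estimates of one determinant. The lower estimate uses the rank-one update familiar from least squares [14]. The upper estimate is a weighted form of Landau's trace argument [15].

Take $s=0$. Choose $0<\eta\le1$ such that

$$\sigma'=\sum_j\big|S_j+[-3\eta,3\eta]\big|<1 .$$

Let $K$ serve in Lemma 2 for all $S_j$. Choose $b>0$ with

$$(4K+3)b\le\min\{1/2,\ \eta\sqrt{b/2}\},\tag{13}$$

and put $\gamma=b^2(1-\sigma')/2$ and $a=\alpha\gamma/2$. For $l=2,3$, let $X_l\subset\ell^2(\mathbb Z;\mathbb R^d)$ be the subspace with spectra in the sets $S_j+[-l\eta,l\eta]$. Throughout, $p$ is large.

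*Step 1: The good event.* A *profile* is a function $\rho:W\to\{1,e,\dots,e^p\}$, extended by $1$ outside $W$. Given $\rho$ and $k\in W$, call $\psi\in X_2$ a *witness* if

$$|\psi(i)|<\rho(i)\quad(i\in W),\qquad\sum_{i\notin W}|\psi(i)|^2<4p,$$

$$|\psi(i)^T\varphi(i)|<1\quad(1\le i\le k-D),\qquad|\psi(k)|>\rho(k)/3 .$$

The witnesses form an open set. If it is nonempty, let $\psi_{\rho,k}$ be the first witness in a fixed countable dense subset of $X_2$, and let $v_{\rho,k}$ be the unit vector along $\psi_{\rho,k}(k)$. Otherwise let $v_{\rho,k}$ be a fixed unit vector. This vector is $\mathcal F_{k-D}$-measurable. Put $\zeta_{\rho,k}=|v_{\rho,k}^T\varphi(k)|\le1$.

Apply (3) successively within each residue class modulo $D$, and combine the classes by Hölder's inequality. This gives

$$\mathbb E\prod_{k\in W}\zeta_{\rho,k}^{-\alpha/D}\le e^{ap^2/D}.$$

By Markov's inequality and a union bound, the event

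$$\sum_{k\in W}\log(1/\zeta_{\rho,k})\le\gamma p^2\quad\text{for every profile }\rho\tag{14}$$

fails with probability at most $(p+1)^pe^{-ap^2/D}\le e^{-p}$. From now on assume (14).

*Step 2: Localization.* By homogeneity, it suffices to prove $|\theta(t)|\le e^{-bp}$ when $\|\theta\|\le1$ and $|\theta(k)^T\varphi(k)|\le e^{-\eta p}$ on $W$. Use the Kaiser-type window

$$h(z)=\cos\big(\eta\sqrt{z(z-p)}\big)\,\frac{\sin(z/p)}{z/p}.$$

It is entire, of exponential type at most $2\eta$, and square integrable on $\mathbb R$. By the Paley–Wiener theorem, $\psi=h\theta\in X_2$. Moreover,

$$\sum_{i\notin W}h(i)^2\le\pi p,\qquad\tfrac14e^{\eta\sqrt{i(p-i)}}\le h(i)\le e^{\eta p/2}\quad(i\in W).\tag{15}$$

Let $\rho$ be the smallest profile with $|\psi|<\rho$ on $W$. Whenever $\rho(k)>1$, the sequence $\psi$ is itself a witness for $(\rho,k)$, so $\psi_{\rho,k}$ exists.

*Step 3: Lower estimate.* Define positive definite operators $G_0,\dots,G_p$ on $X_3$ by

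$$\langle f,G_kf\rangle=\sum_{i\in\mathbb Z}\frac{|f(i)|^2}{\rho(i)^2}+\sum_{i=1}^k|f(i)^T\varphi(i)|^2 .$$

They act as the identity on the sequences that vanish on $W$. Determinants are taken on the orthogonal complement $V$ of those sequences, which has dimension at most $dp$. The rank-one update formula gives

$$\frac{\det G_k}{\det G_{k-1}}=1+\sup_{0\ne f\in X_3}\frac{|f(k)^T\varphi(k)|^2}{\langle f,G_{k-1}f\rangle}.\tag{16}$$

Suppose $\rho(k)>1$. The witness is not constrained by the measurements at times $k-D+1,\dots,k-1$. We remove those times with a narrow-band factor:

$$f(i)=\psi_{\rho,k}(i)\prod_{l=1}^{D-1}\sin\frac{\eta(i-k+l)}{D}.$$

The product has spectrum in $[-\eta,\eta]$, is bounded by one, and vanishes at those times. At $i=k$ it equals a constant $c_2\in(0,1]$. Hence $f\in X_3$ and $\langle f,G_{k-1}f\rangle\le6p$, and (16) yields

$$\frac{\det G_k}{\det G_{k-1}}\ge\frac{c_2^2\,\rho(k)^2\zeta_{\rho,k}^2}{54p}.$$

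This also holds when $\rho(k)=1$, since the ratio is at least one. Put $\Lambda=\sum_{k\in W}\log\rho(k)$. By (14),

$$\log\det G_p-\log\det G_0\ge2\Lambda-2\gamma p^2-Cp\log p .\tag{17}$$

*Step 4: Upper estimate.* Since $G_p\le2I$, we have $\log\det G_p\le dp\log2$.

Let $(f_l)$ be an orthonormal eigenbasis of $G_0$ on $V$. For $i\in W$, the sum $\sum_l|f_l(i)|^2$ is the trace of the $i$th diagonal block of the projection onto $X_3$. That trace equals $\sigma'$. By Jensen's inequality,

$$\log\det G_0=\sum_l\log\sum_i\frac{|f_l(i)|^2}{\rho(i)^2}\ge-2\sum_{l,i}|f_l(i)|^2\log\rho(i)=-2\sigma'\Lambda .$$

Together with (17), this gives $(1-\sigma')\Lambda\le\gamma p^2+Cp\log p$. Hence $\Lambda\le b^2p^2$.

*Step 5: Extrapolation.* It follows that $|\psi(i)|\le e^{bp}$ on $W$ outside a set $Z_0$ of at most $bp$ points. By (15),

$$|\theta(i)|\le4\exp\big(bp-\eta p\sqrt{b/2}\big)\quad\text{for }p/2\le i\le(1-b)p,\ i\notin Z_0 .$$

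Let $|t-p|\le bp$. Apply Lemma 2 with $n=\lceil3bp\rceil\le4bp$, omitting the lags $l\ge1$ for which $t-l\in Z_0$ or $t-l>(1-b)p$. There are at most $3bp$ such lags. The remaining lags up to $Kn$ have $t-l\ge p/2$, by (13). Using (13) again, each component satisfies

$$|\theta_j(t)|\le e^{-3bp}+4\exp\big((4K+1)bp-\eta p\sqrt{b/2}\big)\le5e^{-2bp}.$$

Thus $|\theta(t)|\le e^{-bp}$ for large $p$. ∎

### C. Proof of Theorem 3

We use the standard decay argument for inverses of banded operators [16]. The $l$th operator in the series for $\mathcal B^{-1}$ in (8) has $\ell^2$ norm at most $Ce^{-cl}$ and bandwidth $O(l+1)$. Its $\ell^\infty$ norm is therefore at most $C\sqrt{l+1}\,e^{-cl}$. So $u^\circ$ is bounded, $H^\circ$ is a trajectory of (1), and the entries of $\mathcal B^{-1}$ decay exponentially away from the diagonal.

By Lemma 3 and the Borel–Cantelli lemma, almost surely (10) holds for all large $k$. Fix such a $k$ divisible by $D$.

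The truncated series uses only coefficients within $O(c_1k+1)$ steps of $k$, and it is Lipschitz in them with constant $C^{c_1k+1}$. For small $c_1$, therefore,

$$|\hat H^\circ(i)-H^\circ(i)|\le C(e^{-ck}+e^{-cN}),\qquad k\le i<k+D .$$

The term $e^{-cN}$ comes only from the unknown reference values. It is absent in the cases listed in the theorem.

Let $\Phi,\Gamma$ be the true $D$-step matrices. Apply (2) at time $k+D$ with zero state. It shows that $\Gamma$ has full row rank and that $\Gamma^+$ is uniformly bounded. Hence $\hat\Gamma^+\hat\Phi=\Gamma^+\Phi+O(e^{-ck})$. The planned inputs are then at most $Cm(k)$, so the clipping is inactive if $R\ge C$.

Put $\tilde x=x-x^\circ$ and $\delta_k=e^{-ck}m(k)+e^{-cN}$. The applied and ideal input blocks $U$ and $U^\circ$ satisfy

$$U-U^\circ=-\Gamma^+\Phi\tilde x(k)+O(\delta_k),$$

$$\tilde x(k+D)=\Phi\tilde x(k)+\Gamma(U-U^\circ)=O(\delta_k).$$

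Applying the first relation to the next block gives $|H(i)-H^\circ(i)|\le C\delta_k$ for $k+D\le i<k+2D$. For large $k$ it follows that

$$m(k+2D)\le\max\{m(k+D),\ C+m(k)/2\},$$

so $m$ is bounded. Now $e(i+1)=\theta(i)^T(H^\circ(i)-H(i))$ gives (11). If $y^*\equiv0$, the same argument applies with $H^\circ=\hat H^\circ=0$. ∎

### D. Proof of Theorem 4

We draw the plant and the reference at random and use a two-point argument. By conditioning on the controller's own randomness, we may take the controller to be deterministic. Components with $\operatorname{int}S_j=\emptyset$ are kept equal to $\theta_j^\circ$. The others are called *active*.

*Step 1: The prior.* Choose $0<\eta\le1$ and symmetric compact sets $\Sigma_j$ such that

$$\Sigma_j+[-3\eta,3\eta]\subset\operatorname{int}S_j,\qquad\sigma''=\sum_j|\Sigma_j|>1 .$$

For active $j$, let $\kappa_j\ne0$ be a real filter whose frequency response is smooth, is supported in $S_j$, and equals one near $\Sigma_j+[-3\eta,3\eta]$. Put $K_1=\sum_j\|\kappa_j\|_1$ and

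$$\theta_j=\theta_j^\circ+(\mu/K_1)\,\kappa_j*Y_j ,$$

where all $Y_j(n)$ are independent and uniform on $[-1,1]$. Then $\|\theta-\theta^\circ\|\le\mu$. Independently, let the $y^*(k)$ be independent and uniform on $[-r,r]$.

For a $\delta>0$ fixed below, let $E_k$ be the event $|e(k+1)|\ge\delta$. Write $\varphi(i)=g(H(i))$. Let $n(i)$ be the unit vector along the active part of $\varphi(i)$, or a fixed active unit vector if that part is zero.

*Step 2: Unobserved variations.* Let $\Pi_T$ be the orthogonal projection onto the $\ell^2$ sequences $\psi$ that have spectra in the $\Sigma_j$ and satisfy $\psi(i)^Tn(i)=0$ for $0\le i<T$.

The projection $\Pi_0-\Pi_T$ has rank at most $T$. So the diagonal entries of $\Pi_T$ over the times $0,\dots,T-1$ sum to at least $(\sigma''-1)T$. Each entry is at most one. Hence there is a constant $c_3>0$ such that at least $c_3T$ of these times carry a diagonal entry of size at least $c_3^2$.

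Put $\ell=D+N$ and $s=k-\ell\ge0$. Let $A_k$ be the event that $\Pi_s$ has such an entry at time $k$. Since $\Pi_s\ge\Pi_T$ for $s\le T$,

$$\sum_{\ell\le k<T}\mathbb P(A_k)\ge c_3T-\ell .\tag{18}$$

On $A_k$, let $\psi$ be the first corresponding column of $\Pi_s$, normalized in $\ell^2$. Then $|\psi(k)|\ge c_3$. Off $A_k$, put $\psi=0$.

*Step 3: Accurate tracking exposes the variation.* Start from the actual state at time $s$. Let $u^\dagger(s),\dots,u^\dagger(k)$ be the inputs that track exactly, and let $\varphi^\dagger(k)$ be the resulting regressor. These inputs exist and are unique by Assumption 3.

Condition on $\theta$ and on the reference up to time $k-D+1$. This fixes $A_k$, $\psi$ and the exact-tracking state at time $k-D+1$. Each of the last $D$ inputs $u^\dagger(i)$ is the preimage of a fresh uniform variable under a map whose derivative is bounded above and below in modulus. These inputs therefore have bounded joint density on a cube of bounded size.

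By (2) and Lemma 1, there is $c_4>0$ such that, on $A_k$, $|\psi(k)^T\varphi^\dagger(k)|\ge2c_4$ with conditional probability at least $1/2$.

If none of $E_s,\dots,E_k$ occurs, induction with Assumption 3 gives $|\varphi(k)-\varphi^\dagger(k)|\le C\delta$. So, provided $C\delta\le c_4$, the event $A_k'=\{|\psi(k)^T\varphi(k)|\ge c_4\}$ satisfies

$$\mathbb P(A_k')\ge\tfrac12\mathbb P(A_k)-\sum_{i=s}^k\mathbb P(E_i).\tag{19}$$

*Step 4: Two plants with the same past.* Let $\chi(i)=\big(\sin\eta(i-k)/\eta(i-k)\big)^2$. For a small $\varepsilon>0$, put

$$\beta(i)=\frac{\varepsilon\mu}{K_1}\,\chi(i)\,\psi(i)\prod_{l=1}^{\ell}\sin\frac{\eta(i-k+l)}{\ell}.$$

Then $\beta(i)^Tn(i)=0$ for $0\le i<k$. Replacing $\theta$ by $\theta+\beta$ therefore changes no input or output up to time $k$. On $A_k'$ it changes $y(k+1)$ by at least $c_5\varepsilon\mu$, for a constant $c_5>0$. Set $\delta=c_5\varepsilon\mu/2$. On $A_k'$, at least one of the two plants then lies in $E_k$.

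It remains to compare the probabilities of the two plants. Fix the reference, and use the active parts of $\theta(0),\dots,\theta(k)$ as coordinates.

The map $\theta\mapsto\theta+\beta$ preserves Lebesgue measure. To see this, express each $\theta(i)$ in an orthonormal frame whose first vector is $n(i)$. The frame depends only on earlier coordinates, so this change preserves measure by Fubini's theorem. In the new coordinates, $\beta$ depends only on the first components and translates only the others.

The prior has a density $f$ in these finitely many coordinates, because the shifts of each $\kappa_j$ are linearly independent. Let $G$ be the event that $|Y_j(i)|\le1-\varepsilon\chi(i)$ for all $i$ and $j$. Then $\mathbb P(G^c)\le d\pi\varepsilon/\eta$. Let $f_G\le f$ be the density of the prior restricted to $G$.

Every possible value of $\beta$ satisfies $\kappa_j*\beta_j=\beta_j$ and $|K_1\beta_j/\mu|\le\varepsilon\chi$. For a fixed such value, translating $Y$ by $K_1\beta/\mu$ maps $G$ into the cube, preserves its measure, and adds $\beta$ to $\theta$. Define both densities everywhere as lower limits of averages over balls. Then

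$$f_G(\theta)\le f(\theta+\beta)$$

for all $\theta$ and all such $\beta$.

Integrate $1_{A_k'}(\theta)\le1_{E_k}(\theta)+1_{E_k}(\theta+\beta)$ against $f_G$, use the invariance of Lebesgue measure, and average over the reference. This gives

$$\mathbb P(A_k')-d\pi\varepsilon/\eta\le2\,\mathbb P(E_k).\tag{20}$$

*Step 5: Summation.* Choose $\varepsilon$, independently of $\mu\le\mu_0$, so that $C\delta\le c_4$ and $d\pi\varepsilon/\eta\le c_3/4$. Combining (18)–(20) gives

$$(\ell+3)\sum_{k<T}\mathbb P(E_k)\ge c_3T/4-\ell .$$

By the reverse Fatou lemma, the expected upper density of the times at which $E_k$ occurs is at least $c_3/(4\ell+12)$. By Fubini's theorem, some fixed plant and reference satisfy the same bound. Since $\delta$ is a constant multiple of $\mu$, the theorem follows. ∎
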